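# Diffusion Auctions that Match VCG beyond the First Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a seller who offers $K$ items through a social network, where buyers hear of the sale only by invitation. The usual guarantee for such an auction is that it does no worse than VCG among the seller's neighbors. We ask how much more of the network a deterministic, incentive compatible and individually rational auction can guarantee. We give a prior-free mechanism whose welfare and revenue are at least those of VCG among the seller's neighbors together with all buyers who have $K+1$ disjoint invitation chains. It works for identical items with diminishing marginal utilities, and for different items with unit-demand buyers. In the second setting, $K+1$ is optimal among mechanisms that pay no rewards. We then show that no number of chains suffices for gross substitutes with three or more items. There, a deficit-free mechanism that always matches the optimal welfare of the seller's neighbors cannot extend this guarantee to one further buyer on any network, even with rewards. With complements, its loss is unbounded.

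## 1 Introduction

A diffusion auction asks buyers to invite their own competitors. Li et al. [2017] showed that a seller of one item can make this a dominant strategy without losing money. Full efficiency is then out of reach [Takanashi et al., 2019], because a buyer who controls all access to a rival must be compensated for letting the rival in. The literature therefore compares its mechanisms with the Vickrey-Clarke-Groves (VCG) mechanism among the seller's neighbors, who form the *first layer* of the network.

With several items, even this benchmark was hard to reach. Two early proposals [Zhao et al., 2018; Kawasaki et al., 2020] turned out to be manipulable. Liu, Lian and Zhao [2022] reached it, in both welfare and revenue, for identical items and diminishing marginal utilities. Their layer-based diffusion mechanism (LDM) needs a prior bound $\mu$ on the shape of the network. They asked for improvements over the benchmark without $\mu$, and they named combinatorial auctions as the final target. Later mechanisms need no $\mu$ or allow different items [Fang et al., 2023; 2024; Li et al., 2024]. To our knowledge, none is known to match VCG beyond the first layer when buyers have multi-unit demand or choose between different items.

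The first-layer benchmark can be met by ignoring every invitation, so it says little about what diffusion achieves. Meanwhile, the known obstacle to efficiency concerns buyers with a single point of access. It says nothing about a buyer who is invited along many disjoint chains and whom no individual can hide. We ask whether the benchmark can be enlarged to include such buyers. For deterministic, incentive compatible and individually rational mechanisms, the answer depends sharply on the valuations.

- **$K+1$ chains suffice in two classical settings.** These are identical items with diminishing marginal utilities, and different items with unit-demand buyers. One prior-free, polynomial-time mechanism handles both on every network. Its outcome is exactly the VCG outcome of a market that omits only buyers behind a single cut of at most $K$ buyers (Theorems 1–3).
- **$K$ chains do not suffice** for unit-demand buyers if payments must be nonnegative (Theorem 4).
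- **No number of chains suffices for gross substitutes** with $K\ge3$. A deficit-free mechanism that keeps the first-layer welfare guarantee cannot add even one buyer to it, on any network (Theorem 5). Apart from unit-demand buyers, the proof uses only one buyer, who wants two items. With complements, the welfare ratio is unbounded already for two items (Theorem 6).

The first result answers the question of Liu et al. about $\mu$ with a much larger benchmark, and carries it to matching markets. The last shows that in general combinatorial auctions their benchmark set cannot be enlarged.

## 2 The Model

A seller $s$ has items $I=\{1,\dots,K\}$. The potential buyers form a finite set $N$, and each is identified with a fixed positive integer. Buyer $i$ has a private type $\theta_i=(v_i,r_i)$, where $v_i:2^I\to\mathbb R_{\ge0}$ is her valuation and $r_i$ is her set of neighbors. She reports $\hat\theta_i=(\hat v_i,\hat r_i)$ with $\hat r_i\subseteq r_i$. True and reported valuations belong to a known domain. We use the following kinds of valuation.

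- **Diminishing marginal:** $v_i(S)=\sum_{k\le|S|}v_i^k$, where $v_i^1\ge\dots\ge v_i^K\ge0$.
- **Unit-demand:** each item has a nonnegative value, and $v_i(S)$ is the largest value in $S$.
- **Two-demand:** each item has a nonnegative value, and $v_i(S)$ is the largest total value of at most two items of $S$.

In each case $v_i(\emptyset)=0$. All three kinds are gross substitutes (see [Lehmann et al., 2006]).

The seller's neighbors form the first layer $L\ne\emptyset$.

**Definition 1.** An *invitation chain* to $i$ is a sequence of distinct buyers that starts in $L$ and ends at $i$, in which each buyer reports the next as a neighbor. A buyer with such a chain is *valid*. A valid buyer outside $L$ is an *outsider*. The set $Q_k(\hat\theta)$ consists of $L$ and all outsiders $i$ with $k$ invitation chains that pairwise share only $i$.

**Definition 2.** A *diffusion auction mechanism* maps each report profile to disjoint bundles $\pi_i$ and payments $p_i$. Invalid buyers get nothing, pay nothing, and have no influence on the outcome.

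All mechanisms in this paper are deterministic. The utility of buyer $i$ is $v_i(\pi_i)-p_i$.

**Definition 3.** A mechanism is *individually rational* (IR) if reporting the true valuation always gives nonnegative utility, whomever the buyer invites. It is *incentive compatible* (IC) if reporting $(v_i,r_i)$ maximizes her utility for all reports of the others.

**Definition 4.** A mechanism is *weakly budget balanced* (WBB) if always $\sum_i p_i\ge0$. It is *rewardless* if always $p_i\ge0$ for every $i$. It is *non-wasteful* if it always allocates all items.

For a set $M$ of buyers, let $\mathrm{OPT}(M)$ be the largest reported welfare of an allocation among $M$. We write $M-i$ and $M+i$ for removing and adding a buyer. VCG on $M$ chooses an optimal allocation and charges
$$p_i=\mathrm{OPT}(M-i)-\bigl(\mathrm{OPT}(M)-\hat v_i(\pi_i)\bigr).$$

**Definition 5.** A mechanism *covers* a set $S$ at $\hat\theta$ if $\sum_i\hat v_i(\pi_i)\ge\mathrm{OPT}(S)$. It is *safe* if it covers $L$ at every report profile.

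Safety is the welfare guarantee of LDM. A mechanism that always covers $Q_k$ is safe.

## 3 The Existing Mechanisms

### 3.1 The Failure of Unrestricted Exploration

A buyer who has definitely lost has no reason to hide her neighbors. Fang et al. [2023] built their graph exploration technique on this fact. It suggests a natural rule: compute the efficient allocation, admit everyone invited by a loser, repeat until nothing changes, and charge VCG payments.

This rule is not IC, even for two items and unit-demand buyers. Let $L=\{A,B,C\}$. Buyer $B$ invites $D$, $E$ and $F$, and nobody else has a new buyer to invite.

| | $A$ | $B$ | $C$ | $D$ | $E$ | $F$ |
|---|---|---|---|---|---|---|
| item 1 | 10 | 5 | 0 | 0 | 20 | 2 |
| item 2 | 4 | 0 | 1 | 20 | 0 | 0 |

Under truthful reports $B$ loses, after which $D$ and $E$ take both items. If $A$ reports $(0,4)$ instead, then $C$ loses, nobody enters, and $A$ buys item 2 at price 1. So although a winner's invitations are never read, her bid decides whose invitations are read.

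### 3.2 The Existing Mechanisms vs. Our Mechanism

**Resale incentives.** For one item, the mechanism of Li et al. [2017] covers $Q_2$. LDM uses resale rewards for multi-unit demand, but it removes the strongest outsiders before serving the first layer. If there is only one outsider, her bid is not considered against the first layer, however many buyers invite her. The resale framework of Li et al. [2024] is IC, IR and WBB for general valuations, but comes with no comparison to VCG on a larger market.

**Exploration incentives.** MUDAN and its multi-demand version [Fang et al., 2023] need no $\mu$. They fix winners during the exploration and guarantee a $1/K$ fraction of the optimum among the explored buyers. MetaMSN [Fang et al., 2024] extends this approach and preserves first-layer welfare. Its IC proof requires that a winner cannot change the allocation without losing, and VCG violates this in both of our settings. A variant handles general valuations, and we know of no guarantee for it beyond the first layer. The monotone mechanisms of Guo et al. [2025] and the randomized mechanisms of Zhang et al. [2026] concern buyers with one private value.

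**Our incentives.** We follow Fang et al. in reading the invitations of rejected buyers, but we make three changes.

- Rejections depend only on bids for single items.
- Each rejection admits at most one new buyer.
- Nothing is sold until the exploration ends.

The second change ensures that the number of buyers still competing never grows. This plays the role of the law of aggregate demand in matching with contracts, and our IC proof adapts the argument of Hatfield and Milgrom [2005]. The difficulty is to ration admissions in this way and still reach every well-connected buyer.

## 4 Diffusion Auction Mechanism with Tickets

In this section, either all valuations are diminishing marginal or all are unit-demand. The *ticket-based diffusion mechanism* (TDM) maintains a set $R$ of rejected buyers. It has three ingredients.

1. **Admission.** Each $j\in R$ supplies one ticket. The ticket can be used by any buyer in $(\hat r_j\cup\{j\})\setminus L$. Match tickets to buyers so as to maximize the sum of $2^i$ over the matched buyers $i$. The *market* $M(R)$ consists of $L$ and the matched buyers.
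2. **Rejection.** In a market $M$, give the pair of buyer $i$ and item $a$ the weight $\hat v_i(\{a\})$. The *item matching* is the maximum-weight matching, with ties broken by maximizing the sum of $2^{iK+a}$ over its pairs. Let $W(M)$ be its set of buyers. The other buyers of $M$ are rejected.
3. **Sale.** When no further buyer is rejected, run VCG on the market.

A rejected outsider may use her own ticket. This frees the ticket that admitted her, so the search can back out of a dead end. Encoding disjoint paths by a matching with such self-edges is a classical device [Ingleton and Piff, 1973].

> **Algorithm 1: Ticket-based Diffusion Mechanism**
>
> **Input:** a report profile $\hat\theta$. **Output:** $\pi$ and $p$.
>
> 1. Set $R=\emptyset$.
> 2. While some buyer of $M(R)$ lies in neither $R$ nor $W(M(R))$, add one such buyer to $R$.
> 3. Set $M=M(R)$. Allocate all items optimally among $W(M)$. For unit-demand buyers, use the item matching and give any leftover items to its lowest-numbered buyer.
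> 4. Charge each $i\in M$ her VCG payment for the market $M$. All other buyers get nothing and pay nothing.

| Notation | Definition |
|---|---|
| $R$ | The rejected buyers. Only their invitations are read. |
| $M(R)$ | The first layer and the holders of tickets from $R$. |
| $W(M)$ | The buyers in the item matching of $M$. There are $\min(\lvert M\rvert,K)$ of them. |

We illustrate TDM on the example of Section 3.1, with buyers numbered alphabetically. First $B$ is rejected, and her ticket admits $F$. Next $F$ is rejected and uses her own ticket, so the ticket of $B$ passes to $E$. Now $E$ takes item 1, $A$ moves to item 2, and $C$ is rejected. The ticket of $C$ admits nobody, and the loop ends. Buyer $E$ pays 7 and $A$ pays 1. The welfare is 24 and the revenue is 8, against 11 and 5 for VCG on $L$. Had $C$ also invited $D$, then $D$ would have been admitted.

The analysis rests on two monotonicity properties, proved in Appendix A.1.

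**Lemma 1.** *Let $M\subseteq M'$ and $R\subseteq R'$. For arbitrary real weights in the item matching,*
$$M\setminus W(M)\subseteq M'\setminus W(M'),\qquad |W(M)|\le|W(M')|,\tag{1}$$
$$M(R)\subseteq M(R'),\qquad |M(R')|-|R'|\le|M(R)|-|R|.\tag{2}$$

Hence the map $\Phi(R)=M(R)\setminus W(M(R))$ is monotone. The loop maintains $R\subseteq\Phi(R)$ and stays inside every fixed point of $\Phi$. It therefore ends at the least fixed point, in whatever order buyers are rejected. It admits only valid buyers. Each of its at most $|N|$ rounds computes two bipartite matchings, so TDM runs in polynomial time.

**Lemma 2.** *For every market $M$, $\mathrm{OPT}(W(M))=\mathrm{OPT}(M)$.*

*Proof.* For unit-demand buyers, the item matching is an optimal allocation. For diminishing marginal buyers we may assume $|M|>K$. Then $W(M)$ consists of $K$ buyers with the highest first-unit bids. Each of these bids is at least every marginal value of a buyer outside $W(M)$. So the $K$ largest marginal values can be chosen within $W(M)$. ∎

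The outcome is therefore a VCG outcome for $M$, in which rejected buyers get nothing and pay nothing.

**Theorem 1.** *In both domains, TDM is IR, rewardless and non-wasteful.*

*Proof.* An admitted buyer who reports her true valuation has utility $\mathrm{OPT}(M)-\mathrm{OPT}(M-i)\ge0$. VCG payments are nonnegative, and step 3 allocates all items. ∎

A buyer can still change the market through her bids. The tickets ensure that she never gains from doing so. The proof is in Appendix A.2.

**Theorem 2.** *In both domains, TDM is IC.*

Next we show that rationing the admissions loses only the buyers behind one small cut.

**Theorem 3.** *At every report profile, the final market $M$ contains a set $X$ of at most $K$ buyers that meets every invitation chain to every buyer outside $M$. In particular, $Q_{K+1}\subseteq M$.*

*Proof.* At termination, $M$ is the disjoint union of $R$ and $W=W(M)$. Fix the final ticket matching. It has no augmenting path, since augmenting would increase its weight.

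Let $U\subseteq N\setminus L$ consist of the buyers outside $M$ and all buyers reachable from them by alternating paths. Let $T\subseteq R$ consist of the buyers whose tickets can be used by some member of $U$. Each such ticket is matched, as there is no augmenting path, and its holder lies in $U$. Conversely, each member of $U\cap M$ holds such a ticket. Hence $|T|=|U\cap M|$.

A rejected member of $U$ can use her own ticket, so $T\cap U=R\cap U$. Subtracting gives $|T\setminus U|=|W\cap U|$. The set
$$X=(T\setminus U)\cup(W\setminus U)$$
therefore has $|W|\le K$ members.

A chain to a buyer outside $M$ starts outside $U$ and ends in $U$. Let $j$ be the buyer just before its first member of $U$. Since $j\notin U$, we have $j\in M$. Either $j\in W$, or $j$ is rejected and invites a member of $U$, so that $j\in T$. In both cases $j\in X$. Finally, $K$ buyers cannot meet $K+1$ chains that share only an endpoint outside $X$. ∎

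**Corollary 1.** *In both domains and at every report profile, the welfare and the revenue of TDM are at least those of VCG on any subset of $Q_{K+1}$, including $L$ and $Q_{K+1}$ itself.*

*Proof.* By Theorem 3, it suffices to show that VCG welfare and revenue do not fall when a buyer $j$ joins a market $S$. This is clear for welfare. The revenue on $S$ is $\mathrm{OPT}(S)-\sum_{i\in S}(\mathrm{OPT}(S)-\mathrm{OPT}(S-i))$, so it changes by
$$\sum_{i\in S}\Bigl[\bigl(\mathrm{OPT}(S)-\mathrm{OPT}(S-i)\bigr)-\bigl(\mathrm{OPT}(S+j)-\mathrm{OPT}(S+j-i)\bigr)\Bigr].$$
For gross substitutes valuations, $\mathrm{OPT}$ is a submodular function of the buyer set [Ausubel and Milgrom, 2002]. Every term is thus nonnegative. ∎

If every outsider has $K+1$ disjoint chains, TDM coincides with VCG on all valid buyers. At the other extreme, if $|L|\le K$, it rejects nobody and is VCG on $L$. So it has a stronger guarantee than LDM but need not beat LDM on every instance.

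## 5 The Limits of Diffusion Auction Mechanisms

We now ask whether fewer chains, or richer valuations, can be handled. The proofs are in Appendix B.

**Theorem 4.** *For unit-demand buyers and any $K\ge1$, no IC, IR and rewardless mechanism covers $Q_K$ at every report profile.*

In the hard instance, the entry of one outsider pushes each of her $K$ inviters off her favorite item. Together with Corollary 1, this makes $K+1$ the exact threshold for rewardless mechanisms in matching markets.

For diminishing marginal buyers, we have a matching bound only for mechanisms that always run VCG on some set of valid buyers containing $L$. Take $K$ first-layer buyers with marginal values $(1,0,\dots,0)$, all inviting one outsider with marginal values $(2,\dots,2)$. Each has utility 0 if the outsider is in the set and utility 1 otherwise. Covering $Q_K$ requires including her. If the invitations are withdrawn one at a time, some withdrawal excludes her, and that withdrawal is profitable.

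The next theorem allows rewards and makes no assumption on the form of the mechanism. It applies in particular to the domain of gross substitutes.

**Theorem 5.** *Let $K\ge3$, and let the domain contain all unit-demand and two-demand valuations. Consider any IC, IR, WBB and safe mechanism. For every profile of invitations and every outsider $c$, there are valuations at which the mechanism does not cover $L+c$.*

Thus such a mechanism is efficient on no network that has an outsider, even if all buyers know one another. The idea is that a buyer who takes two of three items decides which item is left for the others. This lets us pass the role of marginal winner from one inviter to the next. Each inviter in turn stops inviting, and IC forces the prices to keep reflecting the outsider's bid. In the end the prices depend on the bid of a buyer who was never invited.

With complements, even approximation fails.

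**Theorem 6.** *Let $K\ge2$. Let the domain contain all unit-demand valuations and, for each $\gamma\ge0$, the valuation that equals $\gamma$ on bundles containing $\{1,2\}$ and $0$ elsewhere. Consider any IC, IR, WBB and safe mechanism. For every profile of invitations, every outsider $c$ and every $\varepsilon>0$, there are valuations at which the welfare is less than $\varepsilon\cdot\mathrm{OPT}(L+c)$.*

## 6 Conclusions

We showed that a seller with no prior information can match VCG on the first layer and all buyers with $K+1$ disjoint invitation chains. This holds for diminishing marginal buyers and for unit-demand buyers of different items. Once a buyer may want two of three different items, no deterministic IC, IR and WBB mechanism can extend the exact first-layer guarantee to a further buyer.

We have not determined whether rewards can lower the threshold for unit-demand buyers. Nor have we shown that $K+1$ is necessary for identical items among all mechanisms. Theorems 5 and 6 use determinism and exact safety, and it would be valuable to learn how much can be gained by relaxing either.

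# Appendix

## A Missing Proofs in Section 4

### A.1 Proofs Related to Monotonicity

*Proof of Lemma 1.* Consider any bipartite graph with real edge weights. Break ties between matchings by assigning distinct powers of two to the edges. For a set $S$ of left vertices, let $\nu(S)$ be the unique best matching whose left vertices lie in $S$.

Let $x\notin S$ be a left vertex. A component of the symmetric difference of $\nu(S)$ and $\nu(S+x)$ that avoids $x$ could be switched in either matching. One of these two switches would be an improvement, which is impossible. So the symmetric difference is empty or is a single path starting at $x$.

This path enters right vertices along edges of $\nu(S+x)$ and left vertices along edges of $\nu(S)$. Thus, when $x$ is added:

- unmatched vertices of $S$ stay unmatched;
- matched right vertices stay matched;
- the matching grows by zero or one edge.

Add vertices one at a time. With buyers on the left and items on the right, we get (1). With tickets on the left and buyers on the right, we get (2). ∎

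### A.2 Proofs Related to Incentive Compatibility

Fix a buyer $i$ and the reports of the others. For $R\subseteq N-i$, the market $M(R)$ does not depend on the report of $i$.

For $w\in\mathbb R^I$, let $W_w(M)$ be the set of matched buyers when the edges of $i$ have weights $w$. We allow negative weights in the analysis. By Lemma 1, the map
$$\Phi_w(R)=M(R)\setminus\bigl(W_w(M(R))\cup\{i\}\bigr)$$
is monotone on subsets of $N-i$. Let $R_w$ be its least fixed point, and put $M_w=M(R_w)$. We say that $w$ *survives* if $i\in W_w(M_w)$.

Suppose $i$ makes a report with single-item values $w$. Run Algorithm 1, postponing her rejection as long as possible. The run reaches $R_w$. If $w$ survives, it stops there with market $M_w$. Otherwise $i$ is rejected or never admitted, and her utility is zero. In both cases her invitations do not affect her utility.

If $i\notin M_w$ for some $w$, then $R_w$ is a fixed point of every $\Phi_{w'}$. Then $M_{w'}\subseteq M_w$ for all $w'$, and no report gets $i$ admitted. So we assume that $i\in M_w$ for all $w$.

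The first observation is where the limit of one ticket per rejection is used.

**Observation 1.** *Let $R$ be any fixed point of $\Phi_w$. Then $w$ survives if and only if $i\in W_w(M(R))$.*

*Proof.* We have $R_w\subseteq R$, so $i\in M_w\subseteq M(R)$. If $i$ is matched in $M(R)$, then she is matched in $M_w$ by (1). Suppose instead that she is matched in $M_w$ but not in $M(R)$. By (2),
$$|W_w(M(R))|+1=|M(R)|-|R|\le|M_w|-|R_w|=|W_w(M_w)|.$$
This contradicts (1). ∎

**Observation 2.** *If $w$ survives and $w'\ge w$ coordinatewise, then $w'$ survives.*

*Proof.* Otherwise $i$ is unmatched in $M_{w'}$ under $w'$. Lowering her weights to $w$ leaves that item matching unchanged. So $R_{w'}$ is a fixed point of $\Phi_w$ at which $i$ is unmatched, contrary to Observation 1. ∎

We write $w+\delta$ for the vector obtained by adding $\delta$ to each coordinate.

**Observation 3.** *If $w$ survives and $\delta\ge0$, then $M_{w+\delta}=M_w$.*

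*Proof.* Let $R\subseteq R_w$. By (1) and (2), either $i\notin M(R)$ or $i$ is matched in $M(R)$ under $w$. In both cases, adding $\delta$ to her weights leaves the item matching unchanged. So $\Phi_w$ and $\Phi_{w+\delta}$ agree on the subsets of $R_w$. Iterating them from $\emptyset$ gives the same least fixed point. ∎

*Proof of Theorem 2.* If $|L|\le K$, then TDM is VCG on the fixed set $L$. So assume $|L|>K$, in which case no item is left over in the final item matching.

Let $w$ be the true single-item values of $i$, and let $u\ge0$ be her truthful utility. Consider a report with single-item values $w'$. We may assume that $w'$ survives, since otherwise the report yields utility zero.

**Case 1: diminishing marginal buyers.** Here $w$ and $w'$ differ by a constant. VCG on the fixed market $M_{w'}$ is truthful, so the report yields at most
$$\mathrm{OPT}(M_{w'})-\mathrm{OPT}(M_{w'}-i),\tag{3}$$
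computed with her true valuation. If $w$ survives, then $M_w=M_{w'}$ by Observation 3, and (3) equals $u$.

Suppose $w$ does not survive. If $i$ were matched in $M_{w'}$ under $w$, the item matchings under $w$ and $w'$ would coincide, each being the best matching that includes $i$. Then $R_{w'}$ would be a fixed point of $\Phi_w$ at which $i$ is matched, contrary to Observation 1. Hence $i\notin W_w(M_{w'})$, and (3) is zero by Lemma 2.

**Case 2: unit-demand buyers.** The report wins an item $a$ at price
$$q=\mathrm{OPT}(M_{w'}-i)-\mathrm{OPT}_{-a}(M_{w'}-i),$$
where $\mathrm{OPT}_{-a}$ is the optimum without item $a$. Suppose the report is profitable, and choose $\delta$ with $u<\delta<w(a)-q$. Define
$$y(a)=w(a)-\delta,\qquad y(a')=\min\{w(a')-\delta,\,-1\}\quad\text{for }a'\ne a.$$

Since $y(a)>q$ and her other weights are negative, the item matching of $M_{w'}$ under $y$ gives $a$ to $i$. The rest of it is the best matching without $i$ and $a$, just as under $w'$. So $R_{w'}$ is a fixed point of $\Phi_y$ at which $i$ is matched, and $y$ survives by Observation 1.

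By Observation 2, both $w-\delta$ and $w$ survive. By Observation 3, they have the same market $M$. The item matching of $M$ under $w-\delta$ includes $i$ and has weight at least $\mathrm{OPT}(M-i)$. Under $w$ its weight is larger by $\delta$. Thus $u=\mathrm{OPT}(M)-\mathrm{OPT}(M-i)\ge\delta$, a contradiction. ∎

## B Missing Proofs in Section 5

We use two standard consequences of IC. Fix all invitations and the valuations of all buyers but one.

First, that buyer's payment depends only on her bundle, and she receives a best attainable bundle at these prices.

Second, suppose she receives $S$ with valuation $v$ and $S'$ with valuation $v'$. Adding the two IC inequalities gives $v'(S')-v(S')\ge v'(S)-v(S)$. In particular,
$$v'(S)>v(S)\quad\Longrightarrow\quad v'(S')>0.\tag{4}$$

### B.1 Proofs Related to the Number of Chains

*Proof of Theorem 4.* Suppose such a mechanism exists. Let $L=\{1,\dots,K\}$, and let every member of $L$ know one further buyer $c$. Put $H=2K+1$. Buyer $c$ values item 1 at $H$. Buyer $i$ is *small* if she values item $i$ at 1. For $i<K$, she is *large* if she values item $i$ at $H+2$ and item $i+1$ at $H$. All other item values are zero.

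For $1\le d\le K$, define the profile $\Pi_d$ as follows. The buyers $i<d$ are large and invite $c$. The buyers $i\ge d$ are small and invite nobody. We show by downward induction that buyer $d$ does not receive item $d$ at $\Pi_d$.

For $d=K$, suppose that buyer $K$ instead values item $K$ at 2 and invites $c$. Then $c\in Q_K$, so the allocation is efficient. Giving item 1 to $c$ and item $i+1$ to each large buyer $i$ has welfare $KH$. Any allocation that gives item $K$ to buyer $K$ has welfare at most $2+(K-1)(H+2)<KH$. So buyer $K$ receives no value, and her utility is at most zero because there are no rewards. If she received item $K$ at $\Pi_K$, she would pay at most 1 there by IR, and this deviation would be profitable.

Now assume the claim for some $d\ge2$. In an optimal allocation for $L$ at $\Pi_d$, every buyer receives her maximum possible value. Buyer $d$ falls short of this, so safety requires that $c$ receives item 1. Safety also requires that every large buyer receives an item she values, since $H+2>H$.

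Hence buyer 1 receives item 2, buyer 2 receives item 3, and so on. Buyer $d-1$ receives item $d$ but not item $d-1$, so her utility is at most $H$. She can deviate to produce $\Pi_{d-1}$. If she received item $d-1$ there, she would pay at most 1 and have utility at least $H+1$. This proves the claim for $d-1$.

At $\Pi_1$, buyer $c$ is invalid and buyer 1 does not receive item 1. This contradicts safety. ∎

### B.2 Proofs Related to Gross Substitutes

We prove Theorem 5. Suppose that, under the invitation profile $G_0$, the mechanism covers $L+c$ for all valuations. Items other than $1,2,3$ will be worthless to everyone, so we ignore them and write $I=\{1,2,3\}$. Buyer $c$ values item 3 at $\gamma$ and nothing else. All other outsiders have the zero valuation, so they pay at most zero. Rename the first layer as $L=\{b,1,\dots,n\}$.

The case $n=0$ is the usual single-item argument. Let $b$ value only item 3. If her value is 0, then $c$ wins item 3 with $\gamma=1$, so $c$ pays at most 1 with $\gamma=4$ as well. Fix $\gamma=4$. By WBB, $b$ is paid at most 1 when her value is 0, and by IC she is paid at most 1 for any report. With value 3 she loses the item and has utility at most 1. By inviting nobody and bidding 1, she gets utility at least 2, a contradiction.

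From now on $n\ge1$. Each $e\in\{1,\dots,n\}$ is a unit-demand buyer with positive values $z_e=(z_e^1,z_e^2)$ for items 1 and 2, and value zero for item 3. Put $Z_x=\max_e z_e^x$. We say that $e$ *leads on* $x$ if she alone attains $Z_x$.

A *large valuation with offsets* $D_1,D_2\in\mathbb R$ for $b$ is a two-demand valuation with item values $(H-D_1,\,H-D_2,\,H)$, where
$$H>\gamma+Z_1+Z_2+2|D_1|+2|D_2|.$$
When we compare finitely many profiles, we take one $H$ that is large enough for all of them. Buyer $b$ values $\{1,2\}$ at $V=2H-D_1-D_2$, and she values $I-x$ at $V+D_x$ for $x=1,2$. Define the *level*
$$\ell=\max\{D_1+Z_1,\ D_2+Z_2\}.$$
We use large valuations only with $\ell>0$. Then $\mathrm{OPT}(L)=V+\ell$, and safety forces $b$ to receive at least two items. Exactly one of the following holds.

- **Blocked.** Buyer $b$ receives item 3. Then $c$ contributes nothing, so the allocation is optimal for $L$. Thus $b$ receives $I-x$ for some $x\in\{1,2\}$ with $D_x+Z_x=\ell$, and item $x$ goes to a buyer who values it at $Z_x$.
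- **Open.** Buyer $b$ receives $\{1,2\}$. Then the buyers $1,\dots,n$ receive no value, and safety forces $c$ to receive item 3.

For fixed invitations, $z$ and $\gamma$, let $P_x$ be the price of $I-x$ for buyer $b$. Set $P_x=\infty$ if that bundle is unattainable.

**Lemma 3.** *The price $P_1$ is finite. Put $\tau=\max\{0,\ P_1+Z_1-P_3\}$. The outcome is blocked if $\ell>\tau$ and open if $0<\ell<\tau$. Moreover, $P_1\le\gamma+2\lambda$ for every $\lambda>\max\{Z_1,Z_2\}$.*

*Proof.* An open outcome has welfare $V+\gamma$, so the outcome is blocked whenever $\ell>\gamma$. Take $D_1+Z_1$ and $D_2+Z_2$ above $\gamma$ and arbitrarily close to each other, in either order. Buyer $b$ receives $I-1$ in one order and $I-2$ in the other. Hence $P_1$ and $P_2$ are finite, and $P_1+Z_1=P_2+Z_2$.

For any offsets, the better of these two bundles therefore gives her utility $V+\ell-(P_1+Z_1)$. The bundle $\{1,2\}$ gives her $V-P_3$. Comparing the two proves the threshold statement.

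For the last claim, give $b$ the two-demand valuation with item values $(0,\lambda,\gamma+\lambda)$. Then $\mathrm{OPT}(L)=Z_1+\gamma+2\lambda$. This is the sum, over the three items, of the highest value that any buyer has for the item. It can be reached only if $b$ receives exactly $\{2,3\}$. Safety forces this bundle, and IR gives the bound. ∎

The next lemma changes one buyer's values in two steps, in the style of Roberts [1979].

**Lemma 4.** *Fix the invitations and $\gamma$. Suppose $z$ and $z'$ differ only for buyer $e$, who leads on some item in each. Then $\tau(z)=\tau(z')$.*

*Proof.* First suppose that $e$ leads on $x$ in $z$, and that $z'$ raises her value for $x$ by $\eta>0$. Her other value may change arbitrarily. Take any $\ell>\tau(z)$ and put $D_x=\ell-Z_x$. Make the other offset so negative that only $x$ attains the level in both profiles. The two levels are then $\ell$ and $\ell+\eta$.

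At $z$ the outcome is blocked, and $e$ receives $\{x\}$. By (4), she receives positive value at $z'$, so that outcome is blocked too. Hence $\tau(z')\le\ell+\eta$. Letting $\ell$ decrease to $\tau(z)$ gives $\tau(z')\le\tau(z)+\eta$.

Now suppose that $e$ leads on $x$ in $z$ and on the other item $y$ in $z'$. Take a small $\eta>0$. Raise her value for $x$ by $\eta$, and set her value for $y$ to $\eta$ below its value in $z'$. She now leads on $y$. Then raise her value for $y$ by $\eta$, and set her value for $x$ to its value in $z'$. These two steps give $\tau(z')\le\tau(z)+2\eta$. Letting $\eta\to0$ and exchanging $z$ and $z'$ gives equality.

If she leads on the same item in both profiles, pass through a profile in which she leads on the other item. ∎

For $0\le t\le n$, let $G_t$ be obtained from $G_0$ by letting buyers $1,\dots,t$ invite nobody. Define $z^{(t)}$ by
$$z^{(t)}_e=\begin{cases}(1,\ e+1),& e\le t,\\ (n+2-e,\ 1),& e>t.\end{cases}$$
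The profiles $z^{(t)}$ and $z^{(t+1)}$ differ only for buyer $t+1$. She leads on item 1 in the former and on item 2 in the latter. Put $\lambda=n+2$, which exceeds all these values. Let $\tau_t(\gamma)$ be the threshold at $G_t$, $z^{(t)}$ and $\gamma$.

The next lemma shows that a threshold close to $\gamma$ leaves only a bounded amount of money for rewards.

**Lemma 5.** *Suppose that $C\ge0$ and that $\tau_t(\gamma)\ge\gamma-C$ for all $\gamma\ge0$. Let $\gamma\ge C+\lambda$, and give $b$ a large valuation with zero offsets. Then, at $G_t$ and $z^{(t)}$, we have $P_3\ge-(C+\lambda)$, and each of the buyers $1,\dots,n$ is paid at most $2C+4\lambda$.*

*Proof.* The level is positive and below $\lambda$. So the outcome is open both at $\gamma$ and when $c$ bids $C+\lambda$ instead. By IR and IC, $c$ pays at most $C+\lambda$. The threshold is positive, so by Lemma 3 buyer $b$ pays
$$P_3=P_1+Z_1-\tau_t(\gamma)\le C+3\lambda.$$
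Every other buyer receives no value and pays at most zero. Both claims now follow from WBB. ∎

**Lemma 6.** *For each $0\le t\le n$, there is a constant $C_t\ge0$ such that $\tau_t(\gamma)\ge\gamma-C_t$ for all $\gamma\ge0$.*

*Proof.* At $G_0$ the welfare is at least $\mathrm{OPT}(L+c)\ge V+\gamma$. So the outcome is open whenever $0<\ell<\gamma$, and we may take $C_0=0$.

Assume the claim for some $t<n$, and put
$$e=t+1,\qquad \rho=2C_t+4\lambda,\qquad \alpha=\gamma-C_t-1,\qquad \alpha'=\alpha-\rho-1.$$
Suppose $\alpha'\ge\lambda$, which implies $\gamma\ge C_t+\lambda$. Give $b$ a large valuation with zero offsets.

Starting from $G_t$ and $z^{(t)}$, change the true values of $e$ to $(\alpha,1)$. By Lemma 4 the threshold is still $\tau_t(\gamma)$, and it exceeds the new level $\alpha$. So the outcome is open. Buyer $e$ receives neither item 1 nor item 2, before or after the change, so by IC her payment is unchanged. By Lemma 5 her utility is at most $\rho$.

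Now let her report $(\alpha',1)$ and invite nobody. The invitations become $G_{t+1}$ and the level becomes $\alpha'$. If the outcome were blocked, she would receive item 1 and pay at most $\alpha'$ by IR. Her utility would then be at least $\rho+1$, contrary to IC. So the outcome is open, and the threshold there is at least $\alpha'$. By Lemma 4,
$$\tau_{t+1}(\gamma)\ge\alpha'=\gamma-C_t-\rho-2.$$

Take $C_{t+1}=C_t+\rho+2+\lambda$. In the remaining case $\alpha'<\lambda$, we have $\gamma-C_{t+1}<0\le\tau_{t+1}(\gamma)$. ∎

*Proof of Theorem 5.* Consider $G_n$ and $z^{(n)}$ with $\gamma\ge C_n+\lambda$. By Lemmas 3, 5 and 6,
$$P_1=\tau_n(\gamma)+P_3-Z_1\ge\gamma-2C_n-2\lambda.$$
Let $b$ have the two-demand valuation with item values $(0,\lambda,\gamma+\lambda)$. As in Lemma 3, she receives $\{2,3\}$ and pays $P_1$.

Suppose she instead invites nobody and reports item values $(0,\lambda,\lambda)$. Then only the first layer is valid. By safety she again receives $\{2,3\}$, and by IR she pays at most $2\lambda$. For $\gamma>2C_n+4\lambda$, this contradicts IC. ∎

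### B.3 Proofs Related to Complements

*Proof of Theorem 6.* Items other than 1 and 2 are worthless to everyone. Write $L=\{1,\dots,n\}$, and let these buyers be unit-demand with positive values $z_j=(z_j^1,z_j^2)$. Buyer $c$ values the pair at $\gamma$, and all other outsiders have the zero valuation. Let $G_0$ be the given invitation profile, and obtain $G_t$ by letting buyers $1,\dots,t$ invite nobody.

Call $z$ *blocking* in $G_t$ if $c$ fails to receive the pair for arbitrarily large $\gamma$. At those values of $\gamma$, safety makes the allocation optimal for $L$. It suffices to find a blocking profile in $G_0$, since the welfare then stays at $\mathrm{OPT}(L)$ while $\mathrm{OPT}(L+c)\ge\gamma$. Every profile is blocking in $G_n$, where $c$ is invalid. We show that if $G_t$ has a blocking profile $z$ and $t\ge1$, then so does $G_{t-1}$.

**Step 1.** We modify $z$ so that, in $G_t$, buyer $t$ receives an item for arbitrarily large $\gamma$. Suppose this does not yet hold. Then $n\ge2$, and every optimal allocation for $L$ gives the two items to different buyers. So there is a buyer $j\ne t$ who, for an unbounded set of values $\gamma$, receives item 1 alone while $t$ receives nothing. Optimality gives $z_j^1\ge z_t^1$.

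Change the values of $j$ to $(z_j^1+1,\,Y)$, where $Y$ is so large that every optimal allocation for $L$ gives her item 2. By (4), she receives positive value at each $\gamma$ in the unbounded set. So $c$ does not receive the pair, the allocation is optimal for $L$, and $j$ receives item 2 alone. Next change her values to $(z_t^1/2,\,Y+1)$. By (4) again, the profile is still blocking.

This reduces the number of buyers $j\ne t$ with $z_j^1\ge z_t^1$. After finitely many repetitions, $z$ has the desired property. Whenever $t$ receives an item at this profile, she pays at most $m=\max\{z_t^1,z_t^2\}$ by IR.

**Step 2.** Suppose that no profile is blocking in $G_{t-1}$. Then there is a $\gamma_0$ such that, at $z$ in $G_{t-1}$, buyer $c$ receives the pair for all $\gamma\ge\gamma_0$. She pays at most $\gamma_0$ by IR and IC. Everyone else pays at most zero, so buyer $t$ is paid at most $\gamma_0$ by WBB.

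Now let the true values of $t$ be $(\alpha,\alpha)$ with $\alpha>\gamma_0+m$. This profile is not blocking in $G_{t-1}$ either. So for all large $\gamma$ buyer $t$ receives nothing, and by IC her payment is the same as at $z$. Her utility is thus at most $\gamma_0$.

By Step 1, we can choose such a $\gamma$ at which reporting $z_t$ and inviting nobody wins her an item. That gives her utility at least $\alpha-m>\gamma_0$, contrary to IC. ∎
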